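# A Short Convergence Proof for Distributed Nash Equilibrium Seeking Over Random Graphs

Claude

*Autonomous unpublished manuscript*

Dear Editor,

Ma, Qiu, Yu and Lan [1] introduced a distributed stochastic forward-backward (DSFB) algorithm for seeking a Nash equilibrium (NE). Their setting is a strongly monotone, Lipschitz game played over independent and identically distributed (i.i.d.), doubly stochastic graphs that mix in mean square. Their main theorem assumes a consensus gain above an explicit threshold. It asserts almost sure convergence, with rate $O(1/k^\alpha)$, $0<\alpha<1/2$, for power-law step-sizes. This letter gives a short, self-contained proof, which also lowers the threshold and yields a rate faster than every power of $1/k$. We express the threshold through the algebraic connectivity of the mean graph, taken from the symmetric part of its Laplacian (Remark 2).

In distributed NE seeking, each player evaluates its gradient at a local estimate of the other strategies [2], [3]. This can destroy monotonicity. The usual remedy is a restricted monotonicity inequality, which holds once a large enough Laplacian term is added [4]–[7] and is still quoted as a lemma in recent work [8]. Its standard proof applies the monotonicity of the game at the *average of the estimates*. That produces four inner products, three of which are error terms.

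The proof in [1] imports this inequality from [4]. It rewrites the projection through normal cones, builds a Lyapunov function containing normal-cone terms, and applies the Robbins–Siegmund theorem [9] to a recursion with additive noise. A separate argument addresses the rate.

The closest simpler analysis is that of Bianchi and Grammatico [7, Theorem 2]. They treat the same iteration with a fixed step-size on deterministic graphs that are connected at every instant. The shortest route we know from existing results to the theorem of [1] combines their argument, including the four-term inequality, with a convergence theorem for stochastic forward-backward methods such as those in [10], [11].

This letter simplifies that route as follows. First, we apply monotonicity at the *strategies actually played*. Only one error term remains, and one summand of the gain threshold in [1], [4], [5], [7] disappears. Second, every realization of the update fixes the equilibrium, so the rescaled squared error is itself a nonnegative supermartingale. Its boundedness gives convergence and the rate together, without normal cones, a martingale convergence theorem or a lemma on recursive sequences. Third, the same bound gives linear convergence for a small fixed step-size, which [1] lists as future work.

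Several of the ideas are borrowed. The projection estimate is standard and is used as in [7]. Comparing estimated gradients with those at the true strategies appears, for other algorithms, in [2], [3]. Fast convergence when the noise vanishes at the solution is well known; see [11, Theorem 2.2]. Rescaling to obtain a supermartingale goes back at least to [9] and is used for almost sure rates in [12]. The contribution here is the shorter, sharper Lemma 3 and the resulting proof of Theorem 1.

**Problem formulation:** There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Put $n=\sum_i n_i$ and $\mathcal X=\prod_i\mathcal X_i$. Norms are Euclidean, and $P_S$ denotes the projection onto a closed convex set $S$.

*Definition 1:* A point $x^*\in\mathcal X$ is an NE if $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\mathcal X_i$ for every $i$.

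*Assumption 1:* Each $\mathcal X_i$ is nonempty, closed and convex. Each $J_i(\cdot,x_{-i})$ is convex and continuously differentiable.

*Assumption 2:* There are $\mu,\theta_0>0$ such that the pseudo-gradient $F(x)=\mathrm{col}(\nabla_1J_1(x),\dots,\nabla_NJ_N(x))$ satisfies, for all $x,y\in\mathbb R^n$,
$$\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\theta_0\|x-y\|.$$

*Remark 1:* Compactness of $\mathcal X_i$, assumed in [1], is not needed. By first-order optimality, $x^*$ is an NE if and only if
$$x^*=P_{\mathcal X}[x^*-\gamma F(x^*)]\tag{1}$$
for one, and then every, $\gamma>0$ [13, Props. 1.4.2 and 1.5.8]. For $\gamma=\mu/\theta_0^2$, the map on the right is a contraction with factor $(1-\mu^2/\theta_0^2)^{1/2}$. Hence there is exactly one NE, denoted by $x^*$.

At time $k$, player $i$ gives weight $w_{ij}(k)\ge0$ to the message from player $j$. Write $W_k=[w_{ij}(k)]$. The diagonal entries may be zero or positive, since they cancel in the algorithm.

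*Assumption 3:* The matrices $W_0,W_1,\dots$ are i.i.d. and doubly stochastic. The spectral radius $r$ of $E\{W_k^TW_k\}-1_N1_N^T/N$ is less than $1$.

Let $\overline W=E\{W_k\}$ and $\overline{\mathcal L}=I_N-\overline W$. The algebraic connectivity of the mean graph is
$$\lambda=\min\{y^T\overline{\mathcal L}y:\ y\perp1_N,\ \|y\|=1\}.\tag{2}$$

*Remark 2:* When $\overline W$ is symmetric, $\lambda$ is the eigenvalue $\lambda_2(\overline{\mathcal L})$ of [1]. Otherwise $\overline{\mathcal L}$ may have nonreal eigenvalues, and we read that symbol as $\lambda_2((\overline{\mathcal L}+\overline{\mathcal L}^T)/2)=\lambda$, following [7]. This is the meaning required in [1, Lemma 4], where it serves as a lower bound for the quadratic form in (2). We make no claim about a threshold formed from the eigenvalues of a nonsymmetric $\overline{\mathcal L}$ itself.

*Problem 1:* Show that the DSFB algorithm drives every player's estimate to $x^*$ almost surely, and bound the rate.

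We need one classical inequality, whose proof is included.

*Lemma 1 (Ville [14]):* Let $Z_k\ge0$ be integrable and adapted to a filtration $(\mathcal F_k)$, with $E\{Z_{k+1}\mid\mathcal F_k\}\le Z_k$. Then $P(\sup_kZ_k>t)\le E\{Z_0\}/t$ for every $t>0$. In particular, $\sup_kZ_k<\infty$ almost surely.

*Proof:* Let $\tau$ be the first $k$ with $Z_k>t$. The increments $1_{\{\tau>k\}}(Z_{k+1}-Z_k)$ of $Z_{\min(k,\tau)}$ have nonpositive mean. Hence $tP(\tau\le k)\le E\{Z_{\min(k,\tau)}\}\le E\{Z_0\}$. Let $k\to\infty$. ■

**Main results:** Player $i$ stores $x^i=(x^i_i,x^i_{-i})\in\mathbb R^n$, consisting of its own strategy and its estimates of the others. The algorithm uses a gain $c>0$ and deterministic step-sizes $\alpha_k>0$.

*Algorithm 1 (DSFB [1]):* Fix $x_i^i(0)\in\mathcal X_i$ and $x^i_{-i}(0)\in\mathbb R^{n-n_i}$. For $k\ge0$, each player sets
$$\begin{aligned}
x_i^i(k+1)&=P_{\mathcal X_i}\Big[x_i^i(k)-\alpha_k\Big(\nabla_iJ_i(x^i(k))+c\sum_jw_{ij}(k)\big(x_i^i(k)-x_i^j(k)\big)\Big)\Big],\\
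x_{-i}^i(k+1)&=x_{-i}^i(k)-\alpha_kc\sum_jw_{ij}(k)\big(x_{-i}^i(k)-x_{-i}^j(k)\big).
\end{aligned}$$

In [1], the step-sizes are nonincreasing with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, and the rate is derived for
$$\alpha_k=C/(k+1)^p,\qquad C>0,\quad 1/2<p<1.\tag{3}$$

For $\mathbf x=\mathrm{col}(x^1,\dots,x^N)$, define
$$\mathcal R\mathbf x=\mathrm{col}(x_1^1,\dots,x_N^N),\qquad \mathbf F(\mathbf x)=\mathrm{col}(\nabla_1J_1(x^1),\dots,\nabla_NJ_N(x^N)).$$
Thus $\|\mathcal R\|=1$, $\mathcal R(1_N\otimes y)=y$ and $\mathbf F(1_N\otimes y)=F(y)$. Put $\mathbf x^*=1_N\otimes x^*$ and $L_k=(I_N-W_k)\otimes I_n$. The projection onto $\Omega=\{\mathbf x:\mathcal R\mathbf x\in\mathcal X\}$ acts only on the blocks $x_i^i$, so Algorithm 1 reads
$$\mathbf x(k+1)=P_\Omega[\mathbf x(k)-\alpha_kA_k(\mathbf x(k))],\qquad A_k(\mathbf x)=\mathcal R^T\mathbf F(\mathbf x)+cL_k\mathbf x.\tag{4}$$
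Let $\overline L=\overline{\mathcal L}\otimes I_n$, and let $\overline A(\mathbf x)=\mathcal R^T\mathbf F(\mathbf x)+c\overline L\mathbf x$ be the mean of $A_k(\mathbf x)$.

*Lemma 2:* Under Assumptions 1–3, $\lambda>0$. For every realization of $W_k$, we have $\|L_k\|\le2$, and $\mathbf x^*$ is a fixed point of (4).

*Proof:* For a unit vector $y\perp1_N$, the Cauchy–Schwarz inequality gives
$$y^T\overline Wy\le E\|W_ky\|\le\big(y^TE\{W_k^TW_k\}y\big)^{1/2}\le\sqrt r.$$
So $\lambda\ge1-\sqrt r>0$. A doubly stochastic matrix has norm at most $1$, so $\|L_k\|\le2$. Finally, $L_k\mathbf x^*=0$ gives $A_k(\mathbf x^*)=\mathcal R^TF(x^*)$, and the fixed-point claim reduces to (1). ■

*Assumption 4:* The map $\mathbf F$ is $\theta$-Lipschitz.

We keep this assumption only to match the constants of [1]. Applying Assumption 2 to each player shows that $\theta=\theta_0$ is always admissible, as noted in [7]. Our condition on the gain is
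$$c>c_*:=\frac{(\theta+\theta_0)^2}{4\mu\lambda}.\tag{5}$$
The threshold in [1] is $c_0=c_*+\theta/\lambda$, so (5) covers every $c>c_0$.

*Lemma 3:* Let Assumptions 1–4 and (5) hold. Put $\kappa=\sqrt{c_*/c}<1$ and $\nu=(1-\kappa)\min\{\mu,c\lambda\}/(2N+1)$. Then, for every $\mathbf x\in\mathbb R^{nN}$,
$$\langle\mathbf x-\mathbf x^*,\overline A(\mathbf x)-\overline A(\mathbf x^*)\rangle\ge\nu\|\mathbf x-\mathbf x^*\|^2.\tag{6}$$

*Proof:* Let $x=\mathcal R\mathbf x$ be the profile actually played, and let $\bar x=\frac1N\sum_ix^i$. Put
$$\mathbf v=\mathbf x-1_N\otimes\bar x,\qquad a=\|x-x^*\|,\qquad d=\|\mathbf v\|.$$
Since $x-\bar x=\mathcal R\mathbf v$, we have $\|x-\bar x\|\le d$. Therefore
$$\|\mathbf F(\mathbf x)-F(x)\|\le\|\mathbf F(\mathbf x)-\mathbf F(1_N\otimes\bar x)\|+\|F(\bar x)-F(x)\|\le(\theta+\theta_0)d.\tag{7}$$
Both $\overline L$ and $\overline L^T$ annihilate vectors of the form $1_N\otimes y$. Hence the left side of (6) equals
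$$\langle x-x^*,F(x)-F(x^*)\rangle+\langle x-x^*,\mathbf F(\mathbf x)-F(x)\rangle+c\langle\mathbf v,\overline L\mathbf v\rangle.$$
The $N$ blocks of $\mathbf v$ sum to zero, so (2) applies in each coordinate. By Assumption 2, (7) and (2), the sum above is at least
$$\mu a^2-(\theta+\theta_0)ad+c\lambda d^2\ \ge\ (1-\kappa)(\mu a^2+c\lambda d^2),$$
where we used $\theta+\theta_0=2\kappa\sqrt{\mu c\lambda}$ and the arithmetic–geometric mean inequality. It remains to note that
$$\|\mathbf x-\mathbf x^*\|^2=d^2+N\|\bar x-x^*\|^2\le d^2+N(a+d)^2\le(2N+1)(a^2+d^2).\qquad■$$

*Theorem 1:* Let Assumptions 1–4 and (5) hold. Put $K=\theta+2c$ and $\sigma_k=\sum_{j<k}(2\nu\alpha_j-K^2\alpha_j^2)$. Then Algorithm 1 satisfies
$$\sup_{k\ge0}\ \exp(\sigma_k)\,\|\mathbf x(k)-\mathbf x^*\|^2<\infty\quad\text{almost surely}.\tag{8}$$
Consequently, the following hold almost surely for every player $i$, with implied constants that may depend on the sample path.

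1) If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then $x^i(k)\to x^*$.

2) For the step-sizes (3), $\|x^i(k)-x^*\|=O(\exp(-\nu Ck^{1-p}))$. In particular, the error and its square are $O(1/k^\alpha)$ for every $\alpha>0$.

3) If $\alpha_k\equiv\alpha_0<2\nu/K^2$, then $x^i(k)\to x^*$ at a linear rate.

*Proof:* Write $\mathbf z_k=\mathbf x(k)-\mathbf x^*$ and $D_k=A_k(\mathbf x(k))-A_k(\mathbf x^*)$. By Assumption 4 and Lemma 2, $\|D_k\|\le K\|\mathbf z_k\|$. Since $\mathbf x^*$ is a fixed point of (4) and $P_\Omega$ is nonexpansive,
$$\|\mathbf z_{k+1}\|^2\le\|\mathbf z_k-\alpha_kD_k\|^2\le(1+K^2\alpha_k^2)\|\mathbf z_k\|^2-2\alpha_k\langle\mathbf z_k,D_k\rangle.\tag{9}$$
In particular $\|\mathbf z_{k+1}\|\le(1+K\alpha_k)\|\mathbf z_k\|$, so each $\mathbf z_k$ is a bounded random variable.

Let $\mathcal F_k$ be generated by $W_0,\dots,W_{k-1}$. It determines $\mathbf x(k)$ and is independent of $W_k$, so $E\{D_k\mid\mathcal F_k\}=\overline A(\mathbf x(k))-\overline A(\mathbf x^*)$. Lemma 3, (9) and $1+t\le\exp(t)$ now give
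$$E\{\|\mathbf z_{k+1}\|^2\mid\mathcal F_k\}\le(1-2\nu\alpha_k+K^2\alpha_k^2)\|\mathbf z_k\|^2\le\exp(\sigma_k-\sigma_{k+1})\|\mathbf z_k\|^2.$$
Thus Lemma 1 applies to $Z_k=\exp(\sigma_k)\|\mathbf z_k\|^2$, which proves (8).

If $\sum_k\alpha_k^2<\infty$, then (8) says that $\|\mathbf z_k\|=O(\exp(-\nu\sum_{j<k}\alpha_j))$. This gives 1). It also gives 2), because $\sum_{j<k}\alpha_j\ge Ck^{1-p}$ under (3). In case 3), $\sigma_k$ is a positive multiple of $k$. ■

*Remark 3:* Items 1) and 2) contain [1, Theorem 1]. The faster rate comes from the absence of an additive term in (9). The corresponding term in [1, (14)] is a bound on $\|(L_k-\overline L)\mathbf x^*\|^2$, a quantity that is identically zero.

*Remark 4:* The conditions of item 1) alone do not give a power rate. Suppose that $x^*$ is interior to $\mathcal X$. Then $A_k(\mathbf x^*)=0$, and along a convergent path the projection is eventually inactive. For large $k$, this gives $\|\mathbf z_{k+1}\|\ge(1-K\alpha_k)\|\mathbf z_k\|\ge\exp(-2K\alpha_k)\|\mathbf z_k\|$. Unless the iteration lands exactly on $\mathbf x^*$, the error is therefore at least a constant times $\exp(-2K\sum_{j<k}\alpha_j)$. For $\alpha_k=1/((k+2)\ln(k+2))$, this is of the order of a negative power of $\ln k$. This is why the rate is tied to (3), as it is in the proof in [1].

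**Numerical example:** The constants in this example are computed by hand. Take four players with $\mathcal X_i=[-1,1]$. For $i=1,2$, let
$$J_i=\tfrac12x_i^2+x_ix_{i+2},\qquad J_{i+2}=\tfrac12x_{i+2}^2-x_ix_{i+2}.$$
Then $x^*=0$, $\mu=1$ and $\theta=\theta_0=\sqrt2$.

Let $W_k$ average within the pairs $\{1,2\},\{3,4\}$ or within the pairs $\{2,3\},\{4,1\}$, each with probability $1/2$. Every realized graph is disconnected, and no player ever hears directly from its opponent. The matrix $E\{W_k^TW_k\}=\overline W$ has eigenvalues $1,\frac12,\frac12,0$, so $r=\lambda=\frac12$.

Here $c_*=4$, whereas $c_0=4+2\sqrt2\approx6.83$. The gain $c=25/4$ lies between the two and gives $\nu=1/45$. With $\alpha_k=(k+1)^{-0.6}$, Theorem 1 shows that the error is $O(\exp(-k^{0.4}/45))$ almost surely.

**Conclusion:** Under Assumptions 1–4 and the gain condition (5), convergence of the DSFB algorithm follows from one monotonicity estimate at the played strategies and one nonnegative supermartingale. The argument recovers the theorem of [1] with a smaller threshold, gives a stretched-exponential rate for the step-sizes (3), and gives a linear rate for small fixed step-sizes. Dependent graph sequences and unbalanced weights are not treated here.
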